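\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Strengthened $n=11$ Vasc Inequality\\ and the Asymptotics of the Best Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa_n$ be the largest $\kappa$ for which
$\sum_i (x_i+(\kappa-1)x_{i+2})/(x_{i+1}+x_{i+2})\geq\kappa n/2$
holds for all positive cyclic $n$-tuples. Shapiro's inequality is the
case $\kappa=1$ and Vasc's is the case $\kappa=2$. The bound
$\kappa_{11}\geq2$ was recently obtained from large computer
certificates. We prove $2.03\leq\kappa_{11}<2.043$. For odd $n\leq11$
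we obtain an explicit positive remainder in the Vasc inequality and
show that only constant tuples give equality. The proof reduces the
problem to a boundary face, where one three-variable inequality
telescopes. Its numerical part consists of a few constants and thirteen
tabulated values of elementary functions. We also prove that
$\kappa_n=2\sin(2\pi/n)$ for all sufficiently large even $n$, and that
$n\kappa_n$ tends to an explicit constant, approximately $25.1$, as
$n\to\infty$ through odd values.
\end{abstract}

\section{Setup}

\subsection{Convention}

Let $n\geq3$ and read subscripts modulo $n$. We allow zero coordinates
and work on
\[
 \Omega_n=\{x\in\R_{\geq0}^n: x_i+x_{i+1}>0\text{ for all }i\}.
\]
The Vasc sum and two companion sums are
\[
 C_n=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},\qquad
 E_n=\sum_{i=0}^{n-1}\frac{x_i-x_{i+2}}{x_{i+1}+x_{i+2}},\qquad
 T_n=\sum_{i=0}^{n-1}\Bigl(\frac{x_i}{x_i+x_{i+1}}-\frac12\Bigr).
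\]
We often omit the subscript $n$. By AM--GM, $E\geq0$. Put
\begin{equation}\label{eq:F}
 F_\kappa=E-\kappa T
 =\sum_{i=0}^{n-1}\frac{x_i+(\kappa-1)x_{i+2}}{x_{i+1}+x_{i+2}}
   -\frac{\kappa n}{2},
 \qquad \kappa_n=\inf_{T(x)>0}\frac{E(x)}{T(x)}.
\end{equation}
For $\kappa\geq0$, the inequality $F_\kappa\geq0$ holds on $\Omega_n$
exactly when $\kappa\leq\kappa_n$. By continuity, restricting to
positive tuples does not change $\kappa_n$. Since $F_2=C_n$, the Vasc
inequality says that $\kappa_n\geq2$. Shapiro's inequality says that
$\kappa_n\geq1$.

\subsection{Related work}

The Vasc inequality holds for $n=3,4,5,7$ and fails for even $n\geq6$
and odd $n\geq13$; see the account in~\cite{guo}. Guo, Qiu, Cao, and
Feng~\cite{guo} settle $n=9$ with a certificate on $8!$ cones. Xu and
Yu~\cite{xuyu} settle $n=11$ with a certificate on $10!$ cones.
Independently, Guo, Qiu, Cao, Feng, and Gao~\cite{lean} prove the case
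$n=11$ with $606$ exact matrices and formalize the proof in Lean. Both
eleven-variable theorems assert $C_{11}\geq0$, without a remainder or
a classification of equality. Our proofs use none of these certificates.

Shapiro's inequality holds precisely for even $n\leq12$ and odd
$n\leq23$; see Troesch~\cite{troesch}. Searcy and Troesch~\cite{searcy}
derive its failure for even $n\geq14$ from an eigenvalue problem near
alternating tuples, following an idea of Lighthill. Our upper bound
for even $n$ is this perturbation with a parameter inserted.
Drinfeld~\cite{drinfeld} and Elbert~\cite{elbert} determine the limit
of $n^{-1}\inf F_\kappa$ for $\kappa=1$ and $\kappa=2$, respectively.
Elbert's result gives $C_n\geq-(1-\mu)n$ with $\mu=0.978012\ldots$.
Those theorems fix $\kappa$, whereas we locate the value of $\kappa$ at
which nonnegativity is lost.

Two further ideas are borrowed. The exclusion of nonconstant interior
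minima is due to Nowosad~\cite{nowosad} and was developed by
Yamagami~\cite{yamagami}. Lemma~\ref{lem:interior} is a form of their
principle, for which we give a direct proof. Bounding a chain of
nearest-neighbor terms by a telescoping function is the
effective-potential method of Chou and Griffiths~\cite{chou}.

\subsection{Statement}

\begin{theorem}\label{thm:main}
One has
\[
 2.03\leq\kappa_{11}<2.043.
\]
For every odd $n\geq3$ and every $x\in\Omega_n$,
\begin{equation}\label{eq:main}
 C_n(x)\geq\frac{3}{203}\,E_n(x)-\frac{\max\{n-11,0\}}{34}.
\end{equation}
For odd $n\leq11$, equality in~\eqref{eq:main} holds exactly at the
constant tuples, and
\begin{equation}\label{eq:stable}
 C_n(x)\geq\frac1{1500}\Bigl(1-\frac{\min_i x_i}{\max_i x_i}\Bigr)^2.
\end{equation}
\end{theorem}

The second theorem describes how much of the inequality survives in
high dimensions. For $0\leq y\leq1$ and
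$c_0:=(2-\sqrt2)/4\leq c\leq1/2$, write
\begin{equation}\label{eq:W}
 \zeta=y(1-y),\qquad Q=1-2\zeta,\qquad
 W=\sqrt{\zeta\,(2c-2c^2-\zeta)},\qquad
 I(c)=\int_0^1\frac WQ\,dy.
\end{equation}

\begin{theorem}\label{thm:large}
For every sufficiently large even $n$,
\[
 \kappa_n=2\sin\frac{2\pi}{n}.
\]
As $n\to\infty$ through odd values,
\[
 n\kappa_n\longrightarrow\gamma:=\max_{c_0\leq c\leq1/2}\frac{4I(c)}{c^2}.
\]
\end{theorem}

Numerical quadrature gives $\gamma\approx25.1$. This decimal value is
not used in any proof.

\subsection{Proof strategy}

Section~\ref{sec:reduction} shows that, for odd $n$, a nonconstant
minimizer of $F_\kappa$ has a zero coordinate. Cutting the cycle there
produces a chain. Section~\ref{sec:certificate} bounds every link of
the chain by the same telescoping inequality and proves
Theorem~\ref{thm:main}. Section~\ref{sec:large} treats large $n$, where
the consecutive pairs of a competitive tuple trace a slowly moving
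plane curve. Wirtinger's inequality then settles the even case, and an
explicit optimal curve settles the odd case.

\section{Reductions}\label{sec:reduction}

\subsection{Ratio coordinates}

For $x\in\Omega_n$, set
\[
 s_i=x_i+x_{i+1},\qquad g_i=\frac{x_i}{s_i}\in[0,1],\qquad
 q_i=\frac{s_i}{s_{i+1}},\qquad \ell_i=\log q_i.
\]
Then
\begin{equation}\label{eq:ratio}
 g_{i+1}=q_i(1-g_i),\qquad \sum_i\ell_i=0,\qquad
 E=\sum_i(q_i-1),\qquad T=\sum_i\bigl(g_i-\tfrac12\bigr).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $e_i=|s_i-s_{i+1}|/\max\{s_i,s_{i+1}\}=1-e^{-|\ell_i|}$. Then
\[
 E\geq\frac12\sum_ie_i^2,\qquad |g_i+g_{i+1}-1|\leq e_i,\qquad
 T^2\leq\frac{nE}{2}.
\]
\end{lemma}
\begin{proof}
The quantity $q-1-\log q$ is at least $(1-q)^2/2$ for $q\leq1$ and at
least $(\log q)^2/2$ for $q\geq1$. This gives the first bound. The
second follows from
$g_i+g_{i+1}-1=x_{i+1}(s_i-s_{i+1})/(s_is_{i+1})$ and
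$x_{i+1}\leq\min\{s_i,s_{i+1}\}$. Hence $2|T|\leq\sum_ie_i$, and
Cauchy--Schwarz gives the third.
\end{proof}

\subsection{Passing to a boundary face}

\begin{lemma}[Interior minima]\label{lem:interior}
Let $n$ be odd. If a nonconstant $x\in\R_{>0}^n$ is a local minimum of
$F_\kappa$, then $F_\kappa(x)>0$.
\end{lemma}
\begin{proof}
Since $2x_i=\sum_{k=0}^{n-1}(-1)^ks_{i+k}$, the $s_i$ are linear
coordinates, and they are not all equal at $x$. For $1\leq k\leq n-1$
put $u_{ik}=\log(s_{i+k}/s_i)$ and
\[
 m_k=\mathbf 1_{\{k=n-1\}}-\frac\kappa2(-1)^k .
\]
Using $\sum_{k=1}^{n-1}(-1)^k=0$ and $\sum_iu_{ik}=0$, we get
\[
 F_\kappa=\sum_{i,k}m_k(e^{u_{ik}}-1)
         =\sum_{i,k}m_k(e^{u_{ik}}-1-u_{ik}).
\]
Split each term by the identity
\[
 e^u-1-u=(u\coth u-1)+e^u\Bigl(1-\frac{u}{\sinh u}\Bigr),
\]
interpreted by continuity at $u=0$. The function $u\coth u-1$ is even,
so its sum over $i$ is invariant under $k\mapsto n-k$, while $(-1)^k$
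changes sign. The first part therefore contributes
$\sum_i(\ell_i\coth\ell_i-1)>0$.

For any real vector $v$, the second derivative along the curve
$\theta\mapsto(s_ie^{\theta v_i})_i$ is nonnegative at $\theta=0$:
\begin{equation}\label{eq:hessian}
 \sum_{i,k}m_ke^{u_{ik}}(v_{i+k}-v_i)^2\geq0.
\end{equation}
Take $v_i=s_i/(s_i^2+t)$. Partial fractions give
$\int_0^\infty v_iv_{i+k}\,dt=u_{ik}/\sinh u_{ik}$, and
$\int_0^\infty v_i^2\,dt=1$. Integrating~\eqref{eq:hessian} over $t>0$
shows that the second part contributes a nonnegative amount.
\end{proof}

\begin{proposition}\label{prop:boundary}
For odd $n$, the function $F_\kappa$ attains its minimum on $\Omega_n$.
Every minimizer is constant or has a zero coordinate.
\end{proposition}
\begin{proof}
Constant tuples give the value zero. On $\{F_\kappa\leq0\}$ the sum
$E$ is bounded, because $|T|\leq n/2$. Thus all $q_i$, and hence all
ratios $s_i/s_j$, are bounded there. After the normalization
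$\sum_ix_i=1$ this sublevel set is compact. The minimum is therefore
attained and is at most zero, and Lemma~\ref{lem:interior} applies.
\end{proof}

\section{A telescoping certificate}\label{sec:certificate}

\subsection{The certificate data}

Throughout this section,
\[
 \kappa=2.03,\qquad \lambda=\frac{19}{28},\qquad w=2\lambda,\qquad
 \eps=1-\lambda+\lambda\log\lambda,\qquad
 \sigma=\lambda-\lambda\log(4\lambda).
\]
For $q>0$ and $0<z<1$, define
\begin{gather*}
 \varphi(q)=q-1-\lambda\log q,\qquad D(q)=q-w-w\log(q/w),\\
 h(z)=1.03z-\lambda\log\bigl(z(1-z)\bigr).
\end{gather*}
The function $D$ is nonnegative and decreases on $(0,w]$. Moreover,
\begin{equation}\label{eq:phi}
 \varphi(q)\geq\varphi(\lambda)=-\eps,\qquad
 \varphi(q)=D(q)+\lambda\log q+\sigma-\eps .
\end{equation}
We have $h''\geq8\lambda$ and $h'(0.33)<0<h'(1/3)=17/1400$. Hence $h$
has a unique minimum $h_0=h(\alpha)$, with $0.33<\alpha<1/3$ and
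$0\leq h(1/3)-h_0\leq h'(1/3)^2/(16\lambda)$. From
$\log\lambda=-0.38776553\ldots$ and $h(1/3)=1.363957\ldots$ we obtain
\begin{equation}\label{eq:constants}
 0<\eps<0.058302,\qquad 0.000998<\sigma<0.000999,\qquad
 1.36394<h_0<1.36396.
\end{equation}

The link function and the telescoping function are
\begin{equation}\label{eq:link}
 \Pi(y,v)=h(v)-h(y)-\frac{y}{1-y}(v-y),\qquad
 d(z)=\begin{cases}
 h(z)-h_0,&0<z\leq\alpha,\\
 0,&\alpha\leq z\leq1/w,\\
 -D(1/z),&1/w\leq z<1.
 \end{cases}
\end{equation}
The function $d$ is continuous, and
\begin{equation}\label{eq:ends}
 h(z)-d(z)\geq h_0,\qquad d(z)+D(y/z)\geq0\quad(0<y\leq1).
\end{equation}
For $z\geq1/w$, the second bound follows from $y/z\leq1/z\leq w$. The
other cases are immediate.

\subsection{The link inequality}

\begin{lemma}[Link inequality]\label{lem:link}
For all $y,z,v\in(0,1)$,
\begin{equation}\label{eq:key}
 D(y/z)+\Pi(y,v)+\sigma\geq d(v)-d(z).
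\end{equation}
\end{lemma}

Write $r=y/(1-y)$. For $v\leq\alpha$, the expression
$\Pi(y,v)-d(v)=h_0-h(y)-r(v-y)$ decreases in $v$. We may therefore
assume that $v\geq\alpha$, so that $d(v)\leq0$. The proof is divided
into three ranges of $y$. In the first two we show
\begin{equation}\label{eq:half}
 \Pi(y,v)-d(v)+\sigma\geq0,
\end{equation}
which implies~\eqref{eq:key} by~\eqref{eq:ends}.

\subsubsection{The middle range}

Let $0.44\leq y\leq0.73$, and put
\[
 \eta(y)=h'(y)-r=\kappa-\frac\lambda y-\frac{1-\lambda}{1-y}.
\]
This function is concave, with $\eta(0.44)=-0.086\ldots$ and
$\eta(0.73)=-0.090\ldots$. Its maximum on $(0,1)$ is
$1.03-2\sqrt{\lambda(1-\lambda)}<0.096$. Thus $|\eta|<0.1$ in the
present range. Since $h''\geq8\lambda$,
\[
 \Pi(y,v)\geq\eta(y)(v-y)+4\lambda(v-y)^2
 \geq-\frac{\eta(y)^2}{16\lambda}>-0.00093>-\sigma .
\]
This proves~\eqref{eq:half}.

\subsubsection{The upper range}

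Let $y\geq0.73$. For $v\leq1/w$ we have
$h'(v)\leq h'(14/19)<2.69<r$, so $\Pi(y,v)$ decreases in $v$ there.
We may thus assume that $v\geq1/w$. With $a=1-y\leq0.27$ and $b=1-v$,
the left side of~\eqref{eq:half} equals
\begin{equation}\label{eq:upper}
 \varphi(b/a)+\eps+\kappa a+\lambda\log(1-a)+\chi(b),
 \qquad \chi(b)=\frac b{1-b}+\lambda\log(1-b)-\kappa b.
\end{equation}
The function $\chi$ is convex on $[0,1)$. For $t\geq0$, its tangent at
$t/(1+t)$ gives
\[
 \chi(b)\geq\lambda t-t^2-\lambda\log(1+t)-p_tb,\qquad
 p_t=\kappa+\lambda(1+t)-(1+t)^2<1.71.
\]
By~\eqref{eq:phi},
\[
 \varphi(b/a)-p_tb=\varphi\bigl((1-p_ta)b/a\bigr)+\lambda\log(1-p_ta)
 \geq-\eps+\lambda\log(1-p_ta).
\]
Hence the first expression in~\eqref{eq:upper} is at least
\[
 R_t(a)=\kappa a+\lambda t-t^2+\lambda\log\frac{(1-a)(1-p_ta)}{1+t}.
\]
Each $R_t$ is concave in $a$, so it is nonnegative on an interval once
it is nonnegative at both endpoints. Table~\ref{tab:upper} covers
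$[0,0.27]$ by four such intervals and proves~\eqref{eq:half}.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$t$ & Interval $[a_-,a_+]$ & $R_t(a_-)\geq$ & $R_t(a_+)\geq$\\
\midrule
$0$    & $[0,\,0.12]$    & $0$      & $0.0011$\\
$1/5$  & $[0.12,\,0.21]$ & $0.0036$ & $0.0012$\\
$3/10$ & $[0.21,\,0.25]$ & $0.0006$ & $0.0004$\\
$1/3$  & $[0.25,\,0.27]$ & $0.0004$ & $0.0002$\\
\bottomrule
\end{tabular}
\caption{Endpoint bounds for the upper range. The value $R_0(0)=0$ is
exact.}\label{tab:upper}
\end{table}

\subsubsection{The lower range}

Let $y\leq0.44$. Then $y/\alpha<4/3<w$, so $d(z)+D(y/z)$ increases in
$z$ on $[\alpha,1/w]$. On $[1/w,1)$ it equals $(y-1)/z-w\log y$, which
also increases. We may therefore assume that $z\leq\alpha$. It suffices
to prove
\begin{equation}\label{eq:lower}
 h(z)-h_0+D(y/z)+\Pi(y,v)+\sigma\geq0,
\end{equation}
and we do so for all $z,v\in(0,1)$. Define
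\[
 M(y)=\min_{0<z<1}\bigl\{1.03z-\lambda\log(1-z)+\varphi(y/z)+\eps\bigr\}.
\]
By~\eqref{eq:phi} and $ry=r-y$, the minimum over $z,v$ of the left side
of~\eqref{eq:lower} is
\[
 f(r)=M(y)-\kappa y+\lambda\log(1-y)+r+\min_v\{h(v)-rv\}-h_0,
 \qquad y=\frac r{1+r}.
\]
We must show that $f\geq0$ for $0<r\leq11/14$.

Put $\omega(z)=1.03z+\lambda/(1-z)$. The expression minimized in $M$
has $z$-derivative $(z\omega(z)-y)/z^2$. Its minimizer is thus the
unique solution of $y=z\omega(z)$, and this solution increases with
$y$. It follows that $M(0+)=0$, so $f$ extends continuously with
$f(0)=0$. It also follows that
\[
 M'(y)=\frac1z-\frac\lambda y=1+\frac{1.03(1-z)}{\omega(z)}.
\]
This derivative decreases and exceeds $3/2$ for $z\leq1/3$, a range
that includes all $r\leq0.83$. There $M(y)-3y/2$ is increasing and
concave in $y$, hence concave in $r$. The minimum over $v$ is also
concave in $r$. Therefore $f$ is the sum of a concave function and
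$-0.53y+\lambda\log(1-y)$. The second $r$-derivative of the latter is
the decreasing function
\[
 \Gamma(r)=\frac{1.06}{(1+r)^3}+\frac{\lambda}{(1+r)^2}.
\]
On a subinterval $[r_-,r_+]$ with endpoint values $f_\pm\geq0$, we
conclude that for $0<t<1$,
\[
 f\bigl((1-t)r_-+tr_+\bigr)\geq
 (1-t)f_-+tf_+-\tfrac12\Gamma(r_-)(r_+-r_-)^2\,t(1-t).
\]
Since $f_-/t+f_+/(1-t)\geq(\sqrt{f_-}+\sqrt{f_+})^2$, the function $f$
is nonnegative on the subinterval whenever
\begin{equation}\label{eq:test}
 \sqrt{f_-}+\sqrt{f_+}\geq\Delta:=(r_+-r_-)\sqrt{\Gamma(r_-)/2}.
\end{equation}

To bound $f$ at a node, choose $z$ and put $\omega=\omega(z)$,
$y=z\omega$, and $p=1.03-r$. The estimate
$-\log(v(1-v))\geq\log4+(1-2v)^2$ gives
$h(v)-rv\geq\lambda\log4+p/2-p^2/(16\lambda)$. As
$\eps-1+\lambda\log4=-\sigma$, the bounds~\eqref{eq:constants} yield
\begin{equation}\label{eq:node}
 f(r)\geq1.03z+\omega-\kappa y+r+\frac p2-\frac{p^2}{16\lambda}
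 +\lambda\log\frac{1-y}{\omega(1-z)}-1.36496.
\end{equation}
Table~\ref{tab:lower} records this bound at six rational values of $z$.
Each pair of consecutive rows satisfies~\eqref{eq:test}. This
proves~\eqref{eq:lower} and completes the proof of
Lemma~\ref{lem:link}.\qed

\begin{table}[htbp]
\centering
\begin{tabular}{@{}ccrccc@{}}
\toprule
$z$ & $r$ & $\log\frac{1-y}{\omega(1-z)}$ & $f\geq$ & $\sqrt f\geq$
 & $\Delta\leq$\\
\midrule
$0$    & $0$        &             & $0$      & $0$     & \\
$1/10$ & $0.093729$ & $0.170122$  & $0.0176$ & $0.132$ & $0.088$\\
$1/5$  & $0.267175$ & $-0.066442$ & $0.0171$ & $0.130$ & $0.145$\\
$1/4$  & $0.409573$ & $-0.205973$ & $0.0095$ & $0.097$ & $0.099$\\
$3/10$ & $0.622103$ & $-0.372648$ & $0.0017$ & $0.041$ & $0.128$\\
$8/25$ & $0.738525$ & $-0.450671$ & $0.0004$ & $0.020$ & $0.059$\\
$1/3$  & $0.830597$ & $-0.507537$ & $0.0007$ & $0.026$ & $0.043$\\
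\bottomrule
\end{tabular}
\caption{Nodes for the lower range. The second and third columns are
rounded to six places. The last column refers to the interval ending
at the given row.}\label{tab:lower}
\end{table}

\subsection{The complete chain}

\begin{proposition}[Face bound]\label{prop:face}
If $n$ is odd and $x\in\Omega_n$ has a zero coordinate, then
\[
 F_{2.03}(x)\geq10^{-4}-\frac{n-11}{2}\,\eps .
\]
\end{proposition}
\begin{proof}
Write $n=2N+1$ and rotate so that $x_0=0$. By continuity we may assume
that the other coordinates are positive. Put $y_j=g_{2j}$ for
$0\leq j\leq N$ and $z_j=1-g_{2j-1}$ for $1\leq j\leq N$. Then
$y_0=0$, $y_N=1$, and the remaining $y_j$ and all $z_j$ lie in $(0,1)$.
By~\eqref{eq:ratio}, $E=\sum_i\varphi(q_i)$ and
\[
 q_{2j-2}=\frac{1-z_j}{1-y_{j-1}},\qquad q_{2j-1}=\frac{y_j}{z_j}
 \quad(1\leq j\leq N),\qquad
 T=\frac12-\sum_{j=0}^{N-1}(z_{j+1}-y_j).
\]
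Use the inequality in~\eqref{eq:phi} for $q_{2N}$ and the identity
in~\eqref{eq:phi} for every $q_{2j-1}$. The identity produces the terms
$\lambda\log y_j-\lambda\log z_j$, where $\log y_N=0$. Group them with
the even-indexed terms:
\begin{align*}
 \varphi(q_0)+\kappa z_1-\lambda\log z_1&=h(z_1),\\
 \varphi(q_{2j})+\kappa(z_{j+1}-y_j)+\lambda\log\frac{y_j}{z_{j+1}}
 &=\Pi(y_j,z_{j+1})\qquad(1\leq j<N).
\end{align*}
We obtain
\[
 F_\kappa\geq h(z_1)
 +\sum_{j=1}^{N-1}\bigl[D(y_j/z_j)+\Pi(y_j,z_{j+1})+\sigma\bigr]
 +D(1/z_N)+\sigma-(N+1)\eps-\frac\kappa2 .
\]
By Lemma~\ref{lem:link}, the middle sum is at least $d(z_N)-d(z_1)$.
The two bounds in~\eqref{eq:ends} now give
\[
 F_\kappa\geq h_0+\sigma-6\eps-1.015-\frac{n-11}{2}\,\eps.
\]
Finally, $h_0+\sigma-6\eps-1.015>0.000126$ by~\eqref{eq:constants}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
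Propositions~\ref{prop:boundary} and~\ref{prop:face} give
$F_{2.03}\geq-\frac\eps2\max\{n-11,0\}$ on $\Omega_n$. In particular
$\kappa_{11}\geq2.03$. Since
\[
 C_n=\frac{200}{203}F_{2.03}+\frac3{203}E_n,\qquad
 \frac{100}{203}\,\eps<\frac1{34},
\]
inequality~\eqref{eq:main} follows. For $n\leq11$ the face bound is
strictly positive, so the zeros of $F_{2.03}$ are exactly the constant
tuples.

Let $A=\max_ix_i$ and $B=\min_ix_i$. For odd $n$, steps of length two
form a single cycle through all indices, so
$\sum_i|x_i-x_{i+2}|\geq2(A-B)$. Lemma~\ref{lem:basic} gives
\[
 E\geq\frac1{8A^2}\sum_i(x_i-x_{i+2})^2\geq\frac{(1-B/A)^2}{2n}.
\]
As $3/(203\cdot22)>1/1500$, this proves~\eqref{eq:stable}.

For the upper bound, take
\[
 x=(0,100,46,64,49,35,45,15,47,0,68).
\]
Here $s=(100,146,110,113,84,80,60,62,47,68,68)$. Direct summation gives
$E<0.37230$ and $T>0.18225$, so $\kappa_{11}\leq E/T<2.043$.
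\end{proof}

\section{The best constant for large \texorpdfstring{$n$}{n}}\label{sec:large}

\subsection{Slowly varying tuples}

In this section $\kappa$ is again a free parameter. Let
$N=\lfloor n/2\rfloor$ and $x\in\Omega_n$. When $n$ is odd we assume
$x_0=0$. Put $y_j=g_{2j}$ for $0\leq j\leq N$, and
\[
 a_j=\ell_{2j-2},\quad b_j=\ell_{2j-1}\quad(1\leq j\leq N),\qquad
 S=\sum_i\ell_i^2,\qquad Z=\max_jy_j.
\]
For even $n$ we have $y_N=y_0$, and for odd $n$ we have
$(y_0,y_N)=(0,1)$. Sums over $j$ run from $1$ to $N$.
By~\eqref{eq:ratio},
\begin{equation}\label{eq:exact}
 y_{j-1}=1-e^{-a_j}(1-y_je^{-b_j}),\qquad
 T=\sum_jy_j(1-e^{-b_j})-\tfrac12\mathbf 1_{\{n\text{ odd}\}}.
\end{equation}
Lemma~\ref{lem:basic} gives $|y_j-y_{j-1}|\leq|a_j|+|b_j|$. Let
$\zeta_j$ and $Q_j$ be the values at $y_j$ of the functions
in~\eqref{eq:W}. Thus $Q_j=y_j^2+(1-y_j)^2\in[1/2,1]$. Define
\[
 \beta_j=(1-y_j)b_j+y_ja_j,\qquad \delta_j=y_jb_j-(1-y_j)a_j.
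\]
Direct expansion gives
\begin{equation}\label{eq:rotate}
 a_j^2+b_j^2=\frac{\beta_j^2+\delta_j^2}{Q_j},\qquad
 a_j+b_j=\frac{\beta_j+(2y_j-1)\delta_j}{Q_j},\qquad
 y_jb_j=\frac{\zeta_j\beta_j+y_j^2\delta_j}{Q_j}.
\end{equation}

\begin{lemma}\label{lem:slow}
Suppose that $nE$ is bounded by a fixed constant and that $n$ is large.
Then $S=O(1/n)$ and
\begin{gather}
 E=\tfrac12S\bigl(1+O(\sqrt S)\bigr),\qquad
 y_j-y_{j-1}=\delta_j+O(a_j^2+b_j^2),\label{eq:slow1}\\
 T=\sum_j\frac{\zeta_j\beta_j}{Q_j}+O(ZS),\qquad
 \sum_j\frac{\beta_j}{Q_j}=
 \begin{cases}O(S),&n\text{ even},\\O(\sqrt S),&n\text{ odd}.\end{cases}
 \label{eq:slow2}
\end{gather}
The implied constants depend only on the bound for $nE$. The hypothesis
holds whenever $nE\leq KT$ with $K>0$ fixed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, all $\ell_i$ are uniformly small and
$S=O(1/n)$. Taylor expansion of $E=\sum_i(e^{\ell_i}-1-\ell_i)$ and
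of~\eqref{eq:exact} gives~\eqref{eq:slow1}. Consequently, for smooth $G$,
\[
 \sum_jG(y_j)\delta_j=\int_{y_0}^{y_N}G\,dy
 +O\Bigl(S\max_{[0,Z]}(|G|+|G'|)\Bigr).
\]
For $G=y^2/Q$ the error is $O(ZS)$, and $\int_0^1G\,dy=1/2$ because
$G(y)+G(1-y)=1$. For $G=(2y-1)/Q$ the integral over $[0,1]$ vanishes.
Also $\sum_jy_j(1-e^{-b_j})=\sum_jy_jb_j+O(ZS)$, while
$\sum_j(a_j+b_j)$ equals $0$ for even $n$ and $-\ell_{n-1}$ for odd
$n$. Substituting~\eqref{eq:rotate} proves~\eqref{eq:slow2}. Finally,
$nE\leq KT$ and $T^2\leq nE/2$ imply $nE\leq K^2/2$.
\end{proof}

\subsection{Even cycles}

\begin{proposition}\label{prop:even}
For every even $n\geq4$ one has $\kappa_n\leq2\sin(2\pi/n)$. Equality
holds when $n$ is sufficiently large.
\end{proposition}
\begin{proof}
Put $\kappa=2\sin(\pi/N)$. The discrete Wirtinger inequality states
that a real $N$-periodic sequence $\rho$ with mean $\bar\rho$ satisfies
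\begin{equation}\label{eq:wirtinger}
 \sum_j(\rho_j-\rho_{j-1})^2\geq\kappa^2\sum_j(\rho_j-\bar\rho)^2.
\end{equation}
It follows from the finite Fourier expansion, and equality holds for
the sequence $\xi_j=\cos(2\pi j/N)$.

Since $\sum_j\xi_j=0$, there is a periodic sequence $\nu$ with
$\nu_{j-1}-\nu_j=\kappa\xi_j$. For small $t>0$, take
$x_{2j}=t(1+\xi_j)$ and $x_{2j+1}=1+t\nu_j$. Up to $O(t^2)$, we have
$y_j=t(1+\xi_j)$, $a_j=t(\xi_{j-1}-\xi_j)$, and $b_j=t\kappa\xi_j$.
Hence
\[
 E=t^2\kappa^2\sum_j\xi_j^2+O(t^3),\qquad
 T=t^2\kappa\sum_j\xi_j^2+O(t^3).
\]
Letting $t\to0$ proves $\kappa_n\leq\kappa$.

Now let $n$ be large and suppose that $E<\kappa T$ at some $x$. Rotate
so that $x_0\leq x_1$, that is, $y_0\leq1/2$. Since $n\kappa\leq4\pi$,
Lemma~\ref{lem:slow} applies with absolute constants.
By~\eqref{eq:exact}, $0<T\leq Z\sqrt{nS}$. Thus $S,Z>0$, and
$E<\kappa T$ gives
\begin{equation}\label{eq:SZ}
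 \sqrt S=O(Z/\sqrt n),\qquad
 |y_j-y_k|\leq\sqrt{2|j-k|S}=O\bigl(Z\sqrt{|j-k|/n}\bigr).
\end{equation}
Some index $j$ satisfies $Z/3\leq y_j\leq1/2$. Indeed, if $Z\leq1/2$,
take a maximizing index; otherwise take the index just before the
sequence first exceeds $1/2$. By~\eqref{eq:SZ}, a fixed positive
proportion of the indices $k$ then satisfy $Z/6\leq y_k\leq2/3$, and
hence $\zeta_k\geq Z/18$. Put $\rho_j=Q_j^{-1/2}\geq1+\zeta_j$. For an
absolute constant $c_1>0$, we have shown that
\begin{equation}\label{eq:gain}
 \bar\rho\geq1+c_1Z.
\end{equation}

Define $c$ by $1-2c=\bar\rho^{-2}$. Then
$0\leq c\leq\max_j\zeta_j\leq Z$, so~\eqref{eq:slow2} gives
\[
 T=\sum_j\frac{(\zeta_j-c)\beta_j}{Q_j}+O(ZS).
\]
Because $\rho_j,\bar\rho\geq1$,
\[
 \frac{|\zeta_j-c|}{\sqrt{Q_j}}
 =|\rho_j-\bar\rho|\,\frac{\rho_j+\bar\rho}{2\rho_j\bar\rho^2}
 \leq\frac{|\rho_j-\bar\rho|}{\bar\rho}.
\]
The derivative of $Q^{-1/2}$ is $(1-2y)Q^{-3/2}$, and
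$(1-2y)^2=2Q-1\leq Q^2$. By~\eqref{eq:slow1}, therefore,
\[
 |\rho_j-\rho_{j-1}|\leq\frac{|\delta_j|}{\sqrt{Q_j}}+O(a_j^2+b_j^2).
\]
Apply Cauchy--Schwarz and~\eqref{eq:wirtinger}, and then
use~\eqref{eq:rotate} and~\eqref{eq:SZ}:
\begin{align*}
 \kappa T
 &\leq\frac1{\bar\rho}\Bigl(\sum_j\frac{\beta_j^2}{Q_j}\Bigr)^{1/2}
 \biggl[\Bigl(\sum_j\frac{\delta_j^2}{Q_j}\Bigr)^{1/2}+O(S)\biggr]
 +O(ZS/n)\\
 &\leq\frac S2\Bigl(\frac1{\bar\rho}+O(Z/\sqrt n)\Bigr).
\end{align*}
On the other hand, $E=\frac S2(1+O(Z/\sqrt n))$. So $E<\kappa T$ forces
$1-1/\bar\rho=O(Z/\sqrt n)$. This contradicts~\eqref{eq:gain} once $n$
exceeds an absolute constant.
\end{proof}

\subsection{Odd cycles}

Fix a value $c$ at which the maximum defining $\gamma$ is attained.
The corresponding function $W$ satisfies
\begin{equation}\label{eq:circle}
 (\zeta-c)^2+W^2=c^2Q.
\end{equation}

\begin{lemma}\label{lem:drift}
One has $c_0<c<1/2$, $cI'(c)=2I(c)$, and
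\[
 J:=\int_0^1\frac{\zeta-c}{WQ}\,dy>0.
\]
\end{lemma}
\begin{proof}
On $(c_0,1/2]$, differentiation gives
\begin{equation}\label{eq:Iprime}
 I'(c)=(1-2c)\int_0^1\frac{\zeta}{WQ}\,dy.
\end{equation}
This vanishes at $1/2$. It tends to $+\infty$ at $c_0$, where $W$
vanishes linearly at $y=1/2$. The maximum is thus interior, and
$cI'(c)=2I(c)$.

Substitute $y=(1+\sin\theta)/2$ with $|\theta|\leq\pi/2$, and put
$u=4\zeta=\cos^2\theta$. The measure $dy/(WQ)$ is proportional to
$m(u)\,d\theta$, where
\[
 m(u)=(2-u)^{-1}(B-u)^{-1/2},\qquad B=8c(1-c)>1.
\]
Let $\langle\cdot\rangle$ be the average for this measure. With $t=4c$,
we must show that $\langle u\rangle>t$. We use the following fact twice.
If a function of $u$ has $d\theta$-integral zero and changes sign once,
from negative to positive, then its product with a strictly increasing
function of $u$ has positive integral.

Suppose first that $t\leq2/3$. Then $B\leq10/9$, and on $[0,1]$,
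\[
 \frac{m'}{m}=\frac1{2-u}+\frac1{2(B-u)}
 \geq\frac4{38/9-3u}>\frac1{4/3-u}.
\]
Thus $(4/3-u)m(u)$ is strictly increasing. Since
$\int d\theta/(4/3-u)=3\pi/2$, the function $(u-2/3)/(4/3-u)$ has
integral zero. Hence $\langle u\rangle>2/3\geq t$.

Suppose next that $2/3<t<2$. The function $(1-u)(4u-1)$ has integral
zero and $m$ is strictly increasing, so
$4\langle u^2\rangle\leq5\langle u\rangle-1$. Writing $W/Q=W^2/(WQ)$
turns $cI'=2I$ into $4\langle u^2\rangle=t(6-t)\langle u\rangle$.
Therefore $(1-t)(5-t)\langle u\rangle\geq1$, which forces $t<1$. As
$t(1-t)(5-t)<\frac29\cdot\frac{13}3<1$, we again get
$\langle u\rangle>t$.
\end{proof}

\begin{proposition}\label{prop:odd}
Along odd integers, $n\kappa_n\to\gamma$.
\end{proposition}
\begin{proof}
Suppose that $n\kappa_n<K$ for a fixed $K$ and infinitely many odd $n$.
For these $n$, Proposition~\ref{prop:boundary} supplies tuples with
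$x_0=0$ and $nE<KT$. Lemma~\ref{lem:slow} gives
\[
 T=\sum_j\frac{(\zeta_j-c)\beta_j}{Q_j}+o(1),\qquad
 I(c)=\sum_j\frac{W(y_j)\delta_j}{Q_j}+o(1).
\]
The second formula uses the uniform continuity of $W/Q$, together with
$\max_j|y_j-y_{j-1}|=o(1)$ and
$\sum_j|y_j-y_{j-1}|\leq\sqrt{nS}=O(1)$. Add the two formulas and apply
Cauchy--Schwarz with~\eqref{eq:rotate} and~\eqref{eq:circle}. Since
$NS=nE+o(1)$,
\[
 T+I(c)\leq c\sum_j\sqrt{a_j^2+b_j^2}+o(1)
 \leq c\sqrt{nE}+o(1)\leq T+\frac{c^2K}{4}+o(1).
\]
Thus $K\geq\gamma$, and $\liminf n\kappa_n\geq\gamma$.

For the converse we construct a curve $(y(t),\tau(t))$. Starting at
$(0,0)$, follow the solution of
\[
 y'=\frac Wc,\qquad \tau'=-\frac{\zeta-c}{cQ}
\]
with strictly increasing $y$, until $y=1$. This takes the finite time
$\int_0^1(c/W)\,dy$ and ends at $\tau=-J$, which is negative by
Lemma~\ref{lem:drift}. Then keep $y=1$ and let $\tau'=1$ for time $J$,
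so that $\tau$ returns to zero. By~\eqref{eq:Iprime}, the total time is
\[
 L=\int_0^1\frac{cQ+\zeta-c}{WQ}\,dy=I'(c)=\frac{2I(c)}c.
\]
Since $\int_0^L\tau'\,dt=0$, identity~\eqref{eq:circle} gives
\[
 -\int_0^L\zeta\tau'\,dt
 =\int_0^1\frac{(\zeta-c)^2}{WQ}\,dy+cJ=cL-I(c)=I(c).
\]
Set $(X,Y)=e^\tau Q^{-1/2}\,(y,1-y)$. This curve is piecewise $C^1$,
lies in the closed positive quadrant away from the origin, and joins
$(0,1)$ to $(1,0)$. In polar coordinates one finds
\[
 \frac{X'^2+Y'^2}{(X+Y)^2}=Q\tau'^2+\frac{y'^2}{Q}=1,\qquad
 \frac{yX'+(1-y)Y'}{X+Y}=Q\tau'.
\]
For $n=2N+1$, take $x_{2j}=X(jL/N)$ and $x_{2j+1}=Y(jL/N)$ for
$0\leq j\leq N$. This is consistent with $x_n=x_0=0$, and it gives
$\ell_{n-1}=0$. All $a_j,b_j$ are $O(1/N)$. Except for at most two
indices at the junction of the two pieces, we have uniformly
\[
 (a_j,b_j)=-\frac LN\,\frac{(X',Y')}{X+Y}\bigg|_{t=jL/N}+o(1/N).
\]
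Hence $nE\to L^2$, and~\eqref{eq:slow2} gives
$T\to-\int_0^L\zeta\tau'\,dt=I(c)>0$. Consequently
$\limsup n\kappa_n\leq L^2/I(c)=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Combine Propositions~\ref{prop:even} and~\ref{prop:odd}.
\end{proof}

\section{Discussion}

The size of the certificate in Section~\ref{sec:certificate} does not
depend on $n$, because the same inequality is used at every link. It
covers all odd dimensions in which the Vasc inequality is true. For odd
$13\leq n\leq43$, where that inequality fails, the
bound~\eqref{eq:main} is stronger than Elbert's linear bound.

Two points remain open. We determine $\kappa_{11}$ to within $0.7\%$
but not exactly. We also have not computed the threshold in
Proposition~\ref{prop:even}. Its upper bound, combined with Vasc's
inequality for $n=4$ and Shapiro's for $n=12$, shows that
$\kappa_n=2\sin(2\pi/n)$ holds in those two dimensions as well. We
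conjecture that it holds for every even $n\geq4$.

\end{document}
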